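# On the finite-time behaviour of simulated annealing with a growing penalty: optimal covering ratios and exact error exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse simulated annealing with a penalty that grows as the temperature $c$ falls, without assuming equilibrium.

For 0/1 covering programs with nonnegative integer constraints, a penalty proportional to $1/c$ and geometric cooling give an expected cost within a factor $(1+O(\varepsilon))(1+\ln d)$ of the optimum, where $d$ is the largest column sum. This takes a nearly linear number of steps, and the outcome is feasible with probability at least $1-\varepsilon$. For set cover the ratio is asymptotically optimal unless NP $\subseteq$ BPP. If the common penalty weight takes only $k$ values, there are instances with $m$ elements on which every temperature schedule, from an empty or random start, needs stretched exponential time to reach the ratio $m^{1/k-\varepsilon}$.

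For a fixed instance of any problem, with positive holding probabilities and a regular (non-oscillating) penalization, we determine the logarithm of the error probability asymptotically, uniformly over all nonincreasing cooling schedules. If the penalty is proportional to $1/c$ and some feasible state has no feasible path to an optimum, the smallest error attainable in $t$ steps is of order $\exp(-\kappa\sqrt{\ln t})$, with $\kappa$ explicit.

## 1 Introduction

When it is hard to move between the feasible solutions of a problem, annealing is run on a larger set, and infeasibility is charged at a rate that rises as the temperature falls. Schuur [18] proved that the equilibrium distributions of this algorithm concentrate on the optimal solutions. An actual run need not be near equilibrium, so two questions behind his paper remain. Is a growing penalty better than a fixed one? And what does a given cooling schedule achieve in a given number of steps?

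We answer the first question for the covering case of Schuur's integer programming example. A growing penalty makes annealing an essentially optimal approximation algorithm for set cover, while the two usual kinds of fixed penalty miss the optimum by a nearly linear factor.

Few guarantees are known for annealing in polynomial time; see [5] for a survey and [9], [20] for spanning trees. The ratio we obtain is that of the greedy algorithm of Chvátal [6] and Dobson [8], whose basic inequality we use. The idea of following local optima along a parameter appears in [14]. The closest results are [10] and [16], where bi-objective evolutionary algorithms attain the greedy ratio and single-objective ones with a large penalty do not. We show that a single annealing chain suffices, and we determine how many penalty weights it needs.

For the second question we give two-sided bounds, valid for every nonincreasing schedule. For a cost independent of $c$, Hajek [12] characterized convergence. Catoni [3], [4] and Trouvé [19] estimated the exit from cycles and found the optimal rate. Their transition probabilities are of order $e^{-a/c}$, which excludes growing penalties. Sufficient conditions for convergence with varying costs are given in [11], [17]. We have not found our formula in the literature, even for the unpenalized case. It shows that in very long runs a growing penalty can be much worse than a fixed one.

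Section 2 fixes the notation. Section 3 proves the guarantee for covering programs, and section 4 the lower bounds. In section 5 we define regular penalizations and construct two test functions, from which the error formula is derived in section 6. Section 7 discusses the scope of the results.

## 2 The penalized algorithm

Let $\mathcal S\subset\overline{\mathcal S}$ be finite sets and $f$ a cost function on $\mathcal S$, with minimum $f_{opt}$ attained on $\mathcal S_{opt}\ne\mathcal S$. As in [18], a *parameter dependent penalization* is a family of extensions $\overline f_c$ of $f$ to $\overline{\mathcal S}$ such that $\overline f_c(i)\to\infty$ as $c\downarrow0$ for $i\notin\mathcal S$. The main example is

$$\overline f_c=f+\frac{\gamma}{c}\,v, \tag{2.1}$$

where $\gamma>0$, $f$ is defined on all of $\overline{\mathcal S}$, and the violation $v\ge0$ vanishes exactly on $\mathcal S$.

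Given a symmetric irreducible stochastic matrix $G$, the transition probabilities are

$$P_{ij}(c)=G_{ij}\exp\left(-\frac{(\overline f_c(j)-\overline f_c(i))^+}{c}\right),\qquad i\ne j. \tag{2.2}$$

A schedule $c_0,c_1,\dots$ defines a run in which $X_t$ is obtained from $X_{t-1}$ by one step of $P(c_t)$. The equilibrium distribution $\overline q(c)$ is proportional to $\exp(-\overline f_c/c)$. By [18, lemma 4.2] it tends to the uniform distribution on $\mathcal S_{opt}$ as $c\downarrow0$.

## 3 Covering programs under a growing penalty

Consider the problem

$$\text{minimize } f(x)=\sum_{j=1}^n w_jx_j\quad\text{subject to } Ax\ge b,\ \ x\in\{0,1\}^n. \tag{3.1}$$

The $m\times n$ matrix $A$ and the vector $b\neq0$ have nonnegative integer entries, $1\le w_j\le W$, and the problem is assumed feasible. Let $d$ be the largest column sum of $A$, and put $H_d=1+\frac12+\dots+\frac1d$.

We take $\overline{\mathcal S}=\{0,1\}^n$, generate a move by flipping a uniformly chosen bit, and use (2.1) with

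$$v(x)=\sum_{i=1}^m\big(b_i-(Ax)_i\big)^+ .$$

Let $\Delta_j(x)\in\{0,\dots,d\}$ be the decrease of $v$ when $x_j$ is set to $1$, and let $J$ be the support of an optimal solution. The deficit $y_i$ of restriction $i$ is at most the sum of the $A_{ij}$ over $j\in J$ with $x_j=0$. This stays true when $A_{ij}$ is replaced by $\min(A_{ij},y_i)$. Summing over $i$ gives the inequality behind the greedy algorithm:

$$v(x)\le\sum_{j\in J}\Delta_j(x). \tag{3.2}$$

**Theorem 3.1** *Let $0<\varepsilon\le\frac14$, $\gamma=\varepsilon^2/(nd)$ and $c_t=W(1-\varepsilon/n)^t$. For every initial configuration and every $t\ge(3n/\varepsilon)\ln(2ndW/\varepsilon)$,*

$$E f(X_t)\le(1+6\varepsilon)H_d\,f_{opt},\qquad \Pr(X_t\notin\mathcal S)\le\varepsilon. \tag{3.3}$$

**Proof** Put $\mu_t=\gamma/c_t$, and let $t_0$ be the last time with $\mu_{t_0}\le1/(2d)$. Then $c_{t_0+1}<2\varepsilon^2/n$, so that

$$c_{t_0}\le3\varepsilon^2/n,\qquad \sum_{t>t_0}c_t\le2\varepsilon. \tag{3.4}$$

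Up to time $t_0$, switching a bit off is always accepted, while switching bit $j$ on raises the penalized cost by at least $w_j/2$. Since $we^{-w/(2c)}\le c$,

$$Ef(X_t)\le(1-1/n)\,Ef(X_{t-1})+c_t .$$

We have $f(X_0)\le nc_0$ and $(1-1/n)c_{t-1}\le(1-\frac1{2n})c_t$. By induction $Ef(X_t)\le2nc_t$ for $t\le t_0$. In particular $Ef(X_{t_0})\le2\varepsilon$.

Now let $t>t_0$ and put $F_t=f(X_t)+\mu_tv(X_t)$. Condition on $X_{t-1}=x$. Raising the weight adds $(\mu_t-\mu_{t-1})v(x)=\varepsilon\mu_tv(x)/n$. Accepted deteriorations add at most $\max_z ze^{-z/c_t}\le c_t$ on average. Of the improvements we retain only those that switch on a bit of $J$. With (3.2) this gives

$$E[F_t-F_{t-1}\mid X_{t-1}=x]\le c_t+\frac1n\sum_{j\in J}\Big(\varepsilon\mu_t\Delta_j(x)-\big(\mu_t\Delta_j(x)-w_j\big)^+\Big). \tag{3.5}$$

Let $N_j(\mu)$ be the number of $r\in\{1,\dots,d\}$ with $(1-\varepsilon)\mu r<w_j$. This function is nonincreasing, and

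$$\int_0^\infty N_j(\mu)\,d\mu=\frac{w_jH_d}{1-\varepsilon}.$$

If $\Delta_j(x)>N_j(\mu_t)$, the $j$th term of (3.5) is at most zero. Otherwise it contributes at most $(\mu_t-\mu_{t-1})N_j(\mu_t)$. In both cases its contribution is at most $\int_{\mu_{t-1}}^{\mu_t}N_j$.

Since $N_j=d$ on $(0,\mu_{t_0}]$, (3.2) also gives $\mu_{t_0}v(X_{t_0})\le\sum_{j\in J}\int_0^{\mu_{t_0}}N_j$. Adding up, and using (3.4) and $f_{opt}\ge1$, we obtain

$$EF_t\le4\varepsilon+\frac{H_df_{opt}}{1-\varepsilon}\le(1+6\varepsilon)H_df_{opt}\qquad(t\ge t_0).$$

For $t$ as in the statement, $\mu_t\ge(\gamma/W)e^{\varepsilon t/n}\ge8ndW/\varepsilon$, so $t>t_0$. An infeasible state has $v\ge1$. Therefore $\Pr(X_t\notin\mathcal S)\le EF_t/\mu_t\le3dnW/\mu_t\le\varepsilon$. □

Set cover is the case where $A$ is a 0/1 matrix and every $b_i=1$. Then $H_d\le1+\ln m$. For every $\delta>0$ it is NP-hard to approximate set cover within $(1-\delta)\ln m$ [7]. Hence no randomized polynomial algorithm improves on the leading term in theorem 3.1, unless NP $\subseteq$ BPP.

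## 4 Penalties with few values

There are two customary fixed penalties. One is a constant multiple of $v$. The other, used in [18, (3.6)–(3.8)], charges every infeasible state at least the cost of a feasible solution, plus further terms. We show that both fail. The instances contain many duplicated sets, in the spirit of the blow-up constructions of [5]. At $c=0$ a move is accepted exactly when it does not raise the cost.

**Theorem 4.1** *Let $k$ and $R$ be positive integers and $K$ a positive multiple of 12. In each case below there is a set cover instance with $m$ elements and at most $4m^2$ sets on which every run of the stated kind satisfies the conclusion with probability at least $1-5e^{-K/50}$.*

*(i) Here $m\le2K(4R)^k$. Fix any set $\mathcal M$ of $k$ nonnegative numbers. Step $t$ uses a temperature $c_t\ge0$ and the cost $f+\alpha_t1_{v>0}+\mu_tv$, with $\alpha_t\ge0$ and $\mu_t\in\mathcal M$. All three may depend on $X_0,\dots,X_{t-1}$. The initial state is zero or uniformly distributed. Then every cover visited in the first $e^{K/100}$ steps costs at least $Rf_{opt}/(k+1)$.*

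*(ii) Here $m=K^2R$. The run uses any extension with $\overline f\ge f+f_{opt}$ outside $\mathcal S$, any deterministic nonincreasing schedule, and a uniformly distributed initial state. Then every cover visited in the first $e^{K/100}$ steps costs at least $Rf_{opt}$.*

**Proof** The elements of a *block of width $L$* are the cells of a $K\times L$ array. Its sets are the $K$ rows, of cost 1 each, and $3KL$ copies of every column, of cost $KR/L$ each. A cover contains either all rows, which cost $K$ in total, or a copy of every column, which cost at least $KR$.

For a given block, let $r$ be the number of selected rows and $u$ the number of columns with no selected copy. Put $T=\lfloor e^{K/100}\rfloor$. It suffices to find a block in which $r$ stays below $3K/4$ up to time $T$.

(i) Take disjoint blocks of widths $1,4R,\dots,(4R)^k$, so that $f_{opt}=(k+1)K$. The $k+1$ intervals $(1/L,4R/L)$ are disjoint, so one of them misses $\mathcal M$. Consider the corresponding block, and suppose $r<3K/4$.

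Flipping a row changes $v$ by $u$ and leaves $1_{v>0}$ unchanged. So if $u=0$ or $\mu_tL\le1$, every removal of a row is accepted. Otherwise $u\ge1$ and $\mu_tL\ge4R$. Selecting a copy of a missing column then changes the cost by at most $KR/L-\mu_tK/4\le0$, so it is accepted.

Put $Z=\rho^{\,r+u/L}$ with $\rho=3/2$. We estimate $n$ times the expected relative change of $Z$ in one step.

- Selecting rows contributes at most $(K-r)/2$.
- At most $L$ flips increase $u$. They contribute at most $L(\rho^{1/L}-1)\le1/2$.
- In the first case above, removing rows contributes $-r/3$. In the second, selecting columns contributes at most $-3KL(1-\rho^{-1/L})\le-K\le-r/3$.

The total is at most $(K-r+1)/2-r/3$, which is negative for $r\ge2K/3$. For $r<2K/3$ the next value of $Z$ is at most $\rho^{2K/3+1}$.

Stop the run when $r=3K/4$. If initially $r\le2K/3$, the stopped process satisfies $EZ_T\le(T+1)\rho^{2K/3+1}$. It therefore stops by time $T$ with probability at most

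$$(T+1)\rho^{1-K/12}\le3e^{-K/50}. \tag{4.1}$$

By Hoeffding's inequality, a uniform initial state has $r>2K/3$ with probability at most $e^{-K/18}$. This proves (i).

(ii) Take one block of width $L=KR$. All sets cost 1, and $f_{opt}=K$. While $u=0$, removals of rows are accepted. So (4.1) still bounds the probability of reaching $r=3K/4$ if we also stop when $u>0$. It remains to bound the probability of that second way of stopping.

While $c_t\ge1$, couple the run with the Metropolis chain for the cost $f$ alone. The two agree as long as the latter has $u=0$. Given the sequence of chosen bits, the bits of that chain are independent. When a bit is chosen, its probability $p$ of being 1 becomes $(1-p)a_t$, where $a_t=e^{-1/c_t}$. As $a_t$ is nonincreasing, induction gives $a_t/2\le p\le1/2$. Hence $p\ge1/6$, and at any given time $u>0$ has probability at most $Le^{-KL/2}\le e^{1-K}$.

Once $c_t<1$, a move from $u=0$ to $u=1$ with $r<K$ raises $\overline f$ by at least $K-1$. It is accepted with probability at most $e^{1-K}$. The extra failure probability is thus at most $(T+1)e^{1-K}\le e^{-K/50}$. □

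Fix $k$ and $\varepsilon$, and take $K$ of order $R^\delta$ with $\delta$ small. For large $R$ the two ratios exceed $m^{1/k-\varepsilon}$ and $m^{1-\varepsilon}$, and they persist for $\exp(m^{\Omega(1)})$ steps. After rescaling the costs, theorem 3.1 reaches the ratio $O(\ln m)$ on the same instances in $O(n\ln m)$ steps.

The exponent $1/k$ is sharp. On any set cover instance, start from zero at $c=0$ and use the weights $\mu^{(s)}=2f_{opt}\,m^{s/k-1}$, $s=1,\dots,k$. End stage $s$ as soon as $\mu^{(s)}v<2f_{opt}$. The initial penalized cost and its increase at each change of weight are at most $2m^{1/k}f_{opt}$. By (3.2), each step lowers it by at least $f_{opt}/n$ on average. The last stage ends with $v=0$. So a cover of cost at most $2km^{1/k}f_{opt}$ is found within $2km^{1/k}n$ expected steps.

## 5 Regular penalizations

We now fix an instance of an arbitrary problem and a largest temperature $c^*$.

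Call a positive function $u$ on $(0,c^*]$ *falling* if the products

$$\prod_{k=1}^t\max\left(1,\frac{u(c_k)}{u(c_{k-1})}\right) \tag{5.1}$$

are bounded over all finite nonincreasing sequences. Call $u$ *steady* if both $u$ and $1/u$ are falling.

Sums and products of falling functions are falling. A falling function is bounded. It has a limit as $c\downarrow0$, because it crosses an interval $[a,b]\subset(0,\infty)$ upwards only finitely often. If it is bounded away from zero it is steady, since the products (5.1) for $u$ and $1/u$ differ by the factor $u(c_0)/u(c_t)$.

A family of irreducible stochastic matrices $P(c)$, $0<c\le c^*$, is *regular* if

(i) the entries are continuous, and each is everywhere positive or identically zero;

(ii) the diagonal entries are bounded away from zero;

(iii) for every product $u$ of integer powers of nonzero off-diagonal entries, $u$ or $1/u$ is falling.

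Reversibility is not required. Related monotonicity and comparability conditions occur in [1] and [2].

**Lemma 5.1** *Let all $G_{ii}>0$. The family (2.2) is regular in each of the following cases.*

*(a) Every $\overline f_c(i)$ is a finite linear combination of real powers of $c$.*

*(b) $\overline f_c=f+\mu(c)v$, where $\mu$ is continuous and increases to infinity as $c\downarrow0$.*

**Proof** Only (iii) needs an argument. Each difference $\overline f_c(j)-\overline f_c(i)$ has constant sign near zero. There $\ln u$ is a constant plus a fixed linear combination of the functions $\overline f_c(i)/c$. This combination is monotone near zero: in (a) its derivative is a combination of powers, and in (b) it has the form $(a+b\mu(c))/c$. On the remaining compact interval $\ln u$ has bounded variation. □

From now on $P(c)$ is regular, with equilibrium distribution $\overline q(c)$. Limits refer to $c\downarrow0$. Let $\mathcal F$ consist of the quotients of nonzero polynomials with positive coefficients in the nonzero off-diagonal entries. It is closed under sums, products and quotients.

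**Lemma 5.2** *Every member of $\mathcal F$ has a limit in $[0,\infty]$. If the limit is finite, the member is falling.*

**Proof** By (iii), a polynomial has a term whose quotient into every other term is falling. The polynomial equals this term times a falling function that is at least 1, and hence steady. So for each $u\in\mathcal F$, either $u$ or $1/u$ is falling, and the limit exists. If the limit is finite, $u$ is bounded by continuity. Should $1/u$ be the falling one, it is then steady. □

We use the tree formulas for Markov chains (see [15]). Give a rooted spanning forest the weight $\prod P_{xy}$, with edges directed towards the roots. Then $\overline q_i$ is proportional to the total weight of the trees rooted at $i$. Hence $\overline q_i\in\mathcal F$, and we may define

$$\mathcal O=\{i:\lim\overline q_i>0\},\qquad\mathcal B=\overline{\mathcal S}\setminus\mathcal O .$$

For a penalization, $\mathcal O=\mathcal S_{opt}$. We assume $\mathcal B\ne\emptyset$.

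Let $g(x,y)$ be the expected number of visits to $y$ before hitting $\mathcal O$, starting from $x$, at fixed $c$. It vanishes unless $x,y\in\mathcal B$. In that case it is the weight of the forests with root set $\mathcal O\cup\{y\}$ in which $x$ leads to $y$, divided by the weight of the forests with root set $\mathcal O$. So $g(x,y)\in\mathcal F\cup\{0\}$.

For $i\in\mathcal B$ put $\tau_i=g(i,i)$. Then $h_i(x)=g(x,i)/\tau_i$ is the probability of reaching $i$ before $\mathcal O$. For every function $z$,

$$(I-P)gz=z\ \text{ on }\mathcal B,\qquad\text{and}\qquad h_y(x)h_i(y)\le h_i(x). \tag{5.2}$$

For nonempty $D\subset\mathcal B$, define the *escape rate* $\lambda_D(c)$ as the reciprocal of the spectral radius of $(g(x,y))_{x,y\in D}$. Comparison with the diagonal entries and the row sums gives

$$\max_{j\in D}\tau_j\le\frac1{\lambda_D}\le\sum_{j\in D}\tau_j. \tag{5.3}$$

Since $\tau_j\ge1/(1-P_{jj})$, the rate $\lambda_D$ stays below a constant less than 1.

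We order $\mathcal B$ first by time scale and then by weight. Write $j\prec i$ if $\tau_j/\tau_i\to\infty$, or if $\tau_j/\tau_i$ has a finite positive limit and $\overline q_j/\overline q_i\to0$. This is a strict partial order. Put

$$D_i=\{j\in\mathcal B:j\not\prec i\},\qquad\lambda_i=\lambda_{D_i}.$$

If $j\prec i$, then $D_j\supset D_i$, so $\lambda_j\le\lambda_i$.

The restriction of $g/\tau_i$ to $D_i\times D_i$ converges. If $\sigma_i\ge1$ is the spectral radius of the limit, then $\lambda_i\tau_i\to1/\sigma_i$. The columns of the limit vanish outside $D_i'=\{j\in D_i:\lim\tau_j/\tau_i>0\}$. Together with the definition of $\prec$, this gives

$$\lambda_{D_i'}/\lambda_i\to1,\qquad \overline q_i\le C\min_{j\in D_i'}\overline q_j. \tag{5.4}$$

Here and below, $C$ denotes constants that depend only on the family $P$ and on the accuracy $\eta$.

**Lemma 5.3** *Let $0<\eta<1$ and $i\in\mathcal B$. There is a function $\phi=\phi_c$ on $\overline{\mathcal S}$, each value of which is identically zero or falling, such that $\phi(i)\ge1$ and, for small $c$,*

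$$P\phi\le\big(1-(1-\eta)\lambda_i\big)\phi+C\lambda_i\big(\overline q_i+1_{\mathcal B\setminus D_i}\big). \tag{5.5}$$

**Proof** Put $\theta=(1-\eta/3)/(\sigma_i\tau_i)$ and $M(x,y)=\theta\, g(x,y)1_{D_i}(y)$. The spectral radius of $M$ is $\theta/\lambda_i$, which tends to $1-\eta/3$. For $y\in D_i$, (5.2) gives

$$M(x,y)h_i(y)\le\theta\tau_y\,h_i(x)\le Ch_i(x).$$

So every $M^sh_i$ vanishes where $h_i$ does. On the set $\{h_i>0\}$, the matrix $M(x,y)h_i(y)/h_i(x)$ is bounded, and it converges by lemma 5.2. It is similar to a principal submatrix of $M$, so its limit has spectral radius less than 1. Hence there is an integer $L$ with $M^Lh_i\le(\eta/3)h_i$ for all small $c$.

Define $\phi=\sum_{s=0}^LM^sh_i$. Then $h_i\le\phi\le Ch_i$. The nonzero values of $\phi$ are bounded members of $\mathcal F$, and thus falling.

On $\mathcal B$, for small $c$, (5.2) gives

$$(I-P)\phi\ge\theta\,1_{D_i}\,(\phi-M^Lh_i)\ge(1-\eta/3)\,\theta\,1_{D_i}\phi\ge(1-\eta)\lambda_i1_{D_i}\phi .$$

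As $\phi$ is bounded, this proves (5.5) on $\mathcal B$.

On $\mathcal O$ we use the identity $\overline q(I-P)h_i=0$, which reads $\sum_{o\in\mathcal O}\overline q_o\,Ph_i(o)=\overline q_i/\tau_i$. Each $\overline q_o$ is bounded away from zero. Therefore $P\phi(o)\le C\overline q_i/\tau_i\le C\lambda_i\overline q_i$. □

**Lemma 5.4** *Let $0<\eta<1$ and $\emptyset\ne D\subset\mathcal B$. For small $c$ there is a function $\psi=\psi_c$, each value of which is identically zero or steady, that vanishes on $\mathcal O$, is positive somewhere on $D$, and satisfies*

$$P\psi\ge\big(1-(1+\eta)\lambda_D\big)\psi. \tag{5.6}$$

**Proof** Put $\tau=\sum_{j\in D}\tau_j$. The restriction of $g/\tau$ to $D\times D$ converges to a nonnegative matrix of trace 1. Let $\sigma>0$ be its spectral radius, so that $\lambda_D\tau\to1/\sigma$. Let $z\ge0$ be a corresponding eigenvector, extended by zero.

The function $\chi=gz/\tau$ has a finite limit $\chi^0$, which equals $\sigma z$ on $D$. Let $\zeta$ be $\eta/4$ times the least positive value of $\chi^0$, and define $\psi=(\chi-\zeta)^+$.

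For small $c$, we have $\psi(x)=0$ wherever $\chi^0(x)=0$. Elsewhere $\chi(x)$ is steady and at least $2\zeta$. The increments of $\ln\psi(x)$ are then at most twice those of $\ln\chi(x)$ in absolute value, so $\psi(x)$ is steady.

Where $\psi=0$, (5.6) is trivial. Where $\psi>0$, (5.2) gives $P\psi\ge P\chi-\zeta=\psi-z/\tau$. Finally, if $z(x)>0$, then

$$\frac{z(x)}{\tau\lambda_D\psi(x)}\longrightarrow\frac{\sigma z(x)}{\sigma z(x)-\zeta}\le\frac1{1-\eta/4}<1+\eta .\qquad\square$$

## 6 The error probability for an arbitrary cooling schedule

Let $c^*=c_0\ge c_1\ge\dots\ge c_t>0$ and let $X_0$ be uniformly distributed. Put $p_t=\Pr(X_t\notin\mathcal O)$ and

$$\Phi_t(a)=\max_{\emptyset\ne D\subset\mathcal B}\ \max_{0\le s\le t}\ \Big(\min_{i\in D}\overline q_i(c_s)\Big)\prod_{k=s+1}^t\big(1-\lambda_D(c_k)\big)^a. \tag{6.1}$$

Each term describes one way to fail: the run is in $D$ at time $s$, as often as equilibrium predicts, and does not escape afterwards. The next theorem says that these terms account for the whole error. The schedule need not vary slowly.

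**Theorem 6.1** *Let $P(c)$ be regular and $0<\eta<1$. There is a constant $C$, independent of $t$ and of the nonincreasing schedule, such that*

$$C^{-1}\Phi_t(1+\eta)\le p_t\le C\,\Phi_t(1-\eta). \tag{6.2}$$

*In particular $C^{-1}\Phi_t(1)^{1+\eta}\le p_t\le C\,\Phi_t(1)^{1-\eta}$. Thus $\ln p_t/\ln\Phi_t(1)\to1$ as $p_t\to0$, uniformly over all such schedules. The upper bound holds for every initial state.*

**Proof** Let $\tilde\Phi_t(a)$ be (6.1) with $(1-\lambda_D)^a$ replaced by $1-a\lambda_D$. As $a\to1$, the ratio $\ln(1-a\lambda)/\ln(1-\lambda)$ tends to 1 uniformly for $\lambda$ bounded away from 1. So it suffices to prove, for all small $\eta$,

$$C^{-1}\tilde\Phi_t(1+\eta)\le p_t\le C\,\tilde\Phi_t(1-3\eta).$$

Choose $c'<c^*$ such that, for $c\le c'$, lemmas 5.3 and 5.4 apply and $(1-2\eta)\lambda_i\ge(1-3\eta)\lambda_{D_i'}$ for every $i\in\mathcal B$. Let $s_0$ be the last index with $c_{s_0}>c'$. By continuity, every $\overline q_i(c_{s_0})\ge1/C$.

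*The lower bound.* Suppose the law of $X_{k-1}$ dominates $b\,\overline q(c_{k-1})$. Then it dominates $b'\overline q(c_k)$, where $b'=b/\max_i\big(\overline q_i(c_k)/\overline q_i(c_{k-1})\big)$. By stationarity, so does the law of $X_k$. The $\overline q_i$ are falling, so

$$\Pr(X_s=i)\ge\overline q_i(c_s)/C\qquad\text{for all }s\text{ and }i. \tag{6.3}$$

This deals with the terms $s=t$.

Let $s_0\le s<t$, and take $\psi$ from lemma 5.4. By (6.3), $E\psi_{c_{s+1}}(X_s)\ge\min_{i\in D}\overline q_i(c_s)/C$. Apply (5.6) at steps $s+1,\dots,t$. Since the values of $\psi$ are steady, the changes of $\psi$ between these steps lose only a bounded factor in total. As $\psi\le C1_{\mathcal B}$, we obtain

$$p_t\ge C^{-1}\min_{i\in D}\overline q_i(c_s)\prod_{k=s+1}^t\big(1-(1+\eta)\lambda_D(c_k)\big).$$

The terms with $s<s_0$ are at most $C$ times the term with $s=s_0$.

*The upper bound.* For $i\in\mathcal B$ and $s_0\le k\le t$, put

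$$Y^i_k=\max_{j=i\text{ or }j\prec i}\ \max_{s_0\le s\le k}\ \overline q_j(c_s)\prod_{l=s+1}^k\big(1-(1-2\eta)\lambda_j(c_l)\big).$$

We show, by induction along $\prec$, that

$$\Pr(X_k=i)\le CY_k^i\qquad(s_0\le k\le t). \tag{6.4}$$

Let $k>s_0$ and write $\lambda=\lambda_i(c_k)$. Since $\lambda_j\le\lambda_i$ for $j\prec i$,

$$Y_k^i\ge\big(1-(1-2\eta)\lambda\big)Y^i_{k-1}\ge2\eta\,Y^i_{k-1},\qquad Y^i_k\ge\overline q_i(c_k). \tag{6.5}$$

Take $\phi$ from lemma 5.3. Let $\beta_k\ge1$ be least with $\phi_{c_k}\le\beta_k\phi_{c_{k-1}}$. The values of $\phi$ are falling, so $\prod_k\beta_k\le C$. Put $u_k=E\phi_{c_k}(X_k)/(\beta_1\cdots\beta_k)$.

The set $\mathcal B\setminus D_i$ consists of the states $j\prec i$. For these (6.4) is already known, and $Y^j\le Y^i$. Hence (5.5) and (6.5) give, for some constant $C_1$,

$$u_k\le\big(1-(1-\eta)\lambda\big)u_{k-1}+C_1\lambda Y_k^i .$$

Divide by $Y_k^i$ and use (6.5) again:

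$$\frac{u_k}{Y_k^i}\le(1-\eta\lambda)\frac{u_{k-1}}{Y^i_{k-1}}+C_1\lambda .$$

So $u_k/Y_k^i$ never exceeds the larger of $C_1/\eta$ and its value at $s_0$. That value is bounded, because $Y^i_{s_0}\ge1/C$. Since $\phi(i)\ge1$, (6.4) follows.

Finally, (5.4) and the choice of $c'$ give $Y_t^i\le C\tilde\Phi_t(1-3\eta)$. Summing over $i$ completes the proof. □

For the algorithm (2.2) the bounds can be read from the landscape, at the price of a constant in the exponent. Define the *depth* $\delta_i(c)$ as the minimum, over paths from $i$ to $\mathcal S_{opt}$ in the graph of $G$, of the largest value of $\overline f_c-\overline f_c(i)$ on the path. Put

$$\Theta_t(a)=\max_{i\notin\mathcal S_{opt}}\ \max_{0\le s\le t}\ \overline q_i(c_s)\exp\Big(-a\sum_{k=s+1}^te^{-\delta_i(c_k)/c_k}\Big).$$

**Corollary 6.2** *If (2.2) is regular and $\mathcal O=\mathcal S_{opt}$, then for all nonincreasing schedules*

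$$C^{-1}\Theta_t(C)\le p_t\le C\,\Theta_t(1/C). \tag{6.6}$$

**Proof** Give the edge $xy$ the conductance $G_{xy}\exp(-\max(\overline f_c(x),\overline f_c(y))/c)$. Then $\tau_i$ is $e^{-\overline f_c(i)/c}$ times the effective resistance between $i$ and $\mathcal O$ [13, chapter 2].

Let $\varrho$ be the minimum, over paths from $i$ to $\mathcal O$, of the largest edge resistance. A minimizing path shows that the effective resistance is at most $C\varrho$. The edges of resistance at least $\varrho$ separate $i$ from $\mathcal O$, so it is at least $\varrho/C$. Thus $\tau_i$ is within constant factors of $e^{\delta_i(c)/c}$.

For the lower bound, take $D=\{i\}$ in (6.2). For the upper bound, choose in each $D$ a state $i$ with $\tau_j/\tau_i$ bounded for all $j\in D$, and use (5.3). □

The terms $s=t$ and $s=0$ show that $p_t\to0$ requires $c_t\to0$ and $\sum_ke^{-\delta_i(c_k)/c_k}=\infty$ for every $i\notin\mathcal S_{opt}$. The upper bound shows that these conditions suffice. For a cost independent of $c$, this is Hajek's criterion.

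We now optimize the schedule for the penalization (2.1). For $i\in\mathcal S$, let $b_i$ be the minimum, over paths from $i$ to $\mathcal S_{opt}$, of the largest violation on the path.

**Corollary 6.3** *Consider (2.1) with all $G_{ii}>0$, and suppose some $b_i>0$. Put*

$$\kappa=\min_{i\in\mathcal S,\ b_i>0}\frac{f(i)-f_{opt}}{\sqrt{\gamma b_i}}.$$

*For large $t$, the infimum of $p_t$ over nonincreasing schedules lies between two positive constant multiples of $\exp(-\kappa\sqrt{\ln t})$. This order is attained by $1/c_k=1/c^*+(k/t)\ln t$.*

**Proof** Write $\ell=\ln t$ and $\beta=1/c$. Up to constant factors, $\overline q_i=\exp(-\beta(\overline f_c(i)-f_{opt}))$. For feasible $i$ we have $\beta\delta_i=\gamma b_i\beta^2+O(\beta)$, and for all $i$ we have $\beta\delta_i=O(\beta^2)$. Let $K$ be a sufficiently large constant.

For the lower bound, let $i$ attain $\kappa$. Let $s$ be the last index with $1/c_s\le\sqrt{\ell/(\gamma b_i)}+K$. All later steps have $\beta\delta_i\ge\ell$, so the sum in $\Theta_t$ is at most 1. Now (6.6) gives $p_t\ge e^{-\kappa\sqrt\ell}/C$.

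For the upper bound, assign a threshold $\beta^{(i)}$ to each $i\notin\mathcal S_{opt}$:

- $\beta^{(i)}=\sqrt{\ell/(\gamma b_i)}-K$ if $i$ is feasible and $b_i>0$;
- $\beta^{(i)}=\ell/K$ if $i$ is feasible and $b_i=0$;
- $\beta^{(i)}=\sqrt\ell/K$ if $i$ is infeasible.

For large $t$ we have $\beta^{(i)}\le\ell$, and $\beta\delta_i\le\ell-3\ln\ell$ whenever $\beta\le\beta^{(i)}$.

If $1/c_s\le\beta^{(i)}-1$, each of the next $\lfloor t/\ell\rfloor$ steps adds at least $\ell^3/t$ to the sum in $\Theta_t$. The term is then at most $e^{-\ell^2/C}$. Otherwise the factor $\overline q_i(c_s)$ is at most $Ce^{-\kappa\sqrt\ell}$ in the first case, and at most $Ce^{-\ell/C}$ in the other two. □

For a fixed extension whose minimizers are $\mathcal S_{opt}$, all depths are bounded. The threshold $\ell/K$ then serves for every state, and the same schedule makes the error decay like a power of $t$, in agreement with [4].

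## 7 Concluding remarks

The growth of the penalty has opposite effects on two time scales. In a short run on a large covering problem, it makes the chain select efficient sets first, and by theorem 4.1 no temperature schedule can replace this. In a very long run on a fixed instance, it closes the infeasible passages to the optimum, and the error can decay more slowly than any power of $t$. This suggests raising the weight geometrically from a small value, and then holding it constant once it enforces feasibility.

The results have the following limits. Theorem 3.1 needs $A\ge0$, and we claim optimality of its ratio only for set cover. Theorem 4.1(i) concerns a weight common to all restrictions. Individually chosen weights are covered only by part (ii), which requires the jump $f_{opt}$. The constants in section 6 depend on the instance, and that section does not treat penalizations that violate condition (iii).
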